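# When a common treatment effect improves minimax rates under general missing-at-random patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a balanced randomized trial with $n$ units and $d=\lceil n^\gamma\rceil$ baseline categories. Finitely many discrete post-treatment measurements, including a binary outcome, are missing at random. The missingness structure is arbitrary but fixed, and a record is complete with probability at least a fixed $q\in(0,1)$. With unrestricted effects, the minimax root mean squared error is $n^{-(1-\gamma)+o(1)}$ for $1/2\le\gamma\le1$. We ask when this exponent improves if the effect is the same in every category.

Our bounds depend on the number $D$ of effect values among the roots of the likelihood equations, although only one root is a probability law. Let $D_0$ be the same number for a substructure that avoids three designated points. There is no improvement for $\gamma\le1-1/(D_0+1)$, and there is a polynomial improvement for $1-1/(4D-1)<\gamma\le1$. One can take $D_0=D$ when two measurement values with different outcomes are always recorded completely.

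For sequential dropout with any fixed number of visits, we determine the minimax rate up to constants at every $\gamma$. For patterns of missing coordinates, improvement begins at $\gamma=1/2$ if and only if the patterns are monotone for the outcome. With two binary surrogates and all patterns allowed, there is none for $\gamma\le50/51$. The same conclusions hold for the expected length of honest confidence intervals.

## 1 Introduction

A randomized trial with complete records needs no baseline adjustment. When missingness depends on the baseline category, adjustment becomes necessary, and its cost grows with the number $d$ of categories. For one always-observed binary surrogate and an arrival floor $q\in[1/2,1]$, CausalSmith [2026] shows that the minimax squared error has order

$$\frac1n+(1-q)^2\min\Big\{1,\Big[\frac{d}{n\log(e+n)}\Big]^2\Big\}.\tag{1}$$

The classical remedy for many sparse categories is to assume a common treatment effect. With no post-treatment variable, this assumption lowers the squared error to $1/n+d/n^2$ [Zeng et al., 2024]. Trials, however, record intermediate measurements, lose participants over several visits, and see some of them return. This paper asks how much of the remedy survives.

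Write $d=\lceil n^\gamma\rceil$, and let $\gamma^*$ be the infimum of those $\gamma$ at which a common effect improves the minimax exponent. Our principal result, Theorem 1, covers every fixed finite structure in which the outcome can be missing, and every fixed $q\in(0,1)$. It gives

$$D_0+1\ \le\ \frac1{1-\gamma^*}\ \le\ 4D-1.\tag{2}$$

Here $D$ counts the effect values among all roots of the likelihood equations of one category, including roots with negative entries. The number $D_0$ is the same count for an anchored substructure (Definition 3). Theorem 2 gives the exact rate for sequential dropout. Two corollaries then separate monotone from nonmonotone missingness.

The lower bound explains why inadmissible roots matter. From rare records, the data reveal only polynomial moments of bounded degree. A polynomial equation satisfied by the true effect is also satisfied at every other root, so it has degree at least $D_0$ in the effect. Each further power is harder to estimate, and we construct priors that agree on all lower powers.

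The upper bound uses all the roots at once. We form a symmetric function of them in which the admissible root determines the sign. Symmetry makes this function rational in the observed law. Its denominators are simple enough that it has a bounded estimator, unbiased up to a positive factor.

Section 2 reviews earlier work, Section 3 defines the model, and Section 4 states the results. Sections 5 and 6 discuss implications and limitations. All proofs are in the appendices.

## 2 Related work

The starting point is CausalSmith [2026, Theorems 1–2], which proves (1) and its honest-interval counterpart for unrestricted effects. For a discrete confounder, Zeng et al. [2024, Theorems 1–2] give upper and lower bounds that differ by a logarithm, and Tan and Syrgkanis [2026] close that gap. These results quantify the obstruction described by Robins and Ritov [1997].

The closest common-effect result is Zeng et al. [2024, Theorems 3–4], which establishes the squared-error rate $1/n+d/n^2$ for $d\lesssim n^2$. That model has no post-treatment variable. Its rate reappears as the simplest case of our Theorem 2. Common parameters across sparse strata go back to Neyman and Scott [1948] and Mantel and Haenszel [1959]. Bonhomme [2012] develops moment restrictions that eliminate stratum-specific parameters.

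We use the coarsening-at-random formulation of Heitjan and Rubin [1991]. Gill, van der Laan and Robins [1997] show that every finite observed law has such a factorization. The information operator in Lemma 1 comes from Robins, Rotnitzky and Zhao [1994]. Chérief-Abdellatif and Näf [2026] and Zou et al. [2026] obtain nonparametric rates under nonmonotone missingness, but do not study a common effect across categories.

The number of roots of the likelihood equations is the maximum likelihood degree [Catanese et al., 2006]. For linear models, the reality of the roots and their correspondence with sign chambers are due to Varchenko [1995]. Hoşten and Sullivant [2010] count them for bivariate missing data. We reprove the facts we need. In that literature the degree measures algebraic complexity; here it enters minimax bounds.

Moment matching and unbiased estimation of polynomials follow Jiao et al. [2015], Wu and Yang [2016], and Canonne et al. [2018]. Estimation by pairwise tests follows Birgé [1983]. The ordered-ratio coordinates in Lemma 4 are the sectors of Hepp [1966].

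## 3 Setup and statistical criteria

Let $\mathcal W$ be a finite set of measurement values, with outcome map $y:\mathcal W\to\{0,1\}$. A *missingness structure* is a family $\mathcal E$ of subsets of $\mathcal W$, each with at least two points. We assume throughout that some $E\in\mathcal E$ contains both outcome values. When coordinates of a vector go missing, $E$ is the set of vectors consistent with the observed coordinates.

Fix $q\in(0,1)$, $\gamma>0$ and $\alpha\in(0,1/2)$, and put $d=\lceil n^\gamma\rceil$. Constants may depend on these numbers and on the structure. All bounds are for sufficiently large $n$.

**Assumption 1 (Sampling and randomization).** The $n$ units are independent and identically distributed. Each has a category $X\in\{1,\dots,d\}$, potential measurements $W(0),W(1)\in\mathcal W$, and a treatment $A$ given by an independent fair coin. The realized measurement is $W=W(A)$.

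**Assumption 2 (Missing at random with a floor).** We observe $X$, $A$, and either $W$ itself or a set $E\in\mathcal E$ containing $W$. Given $(X,A,W)=(x,a,w)$ with $w\in E$, the set $E$ is observed with an unknown probability $\rho_{x,a,E}$ that does not depend on $w$. For all $x,a,w$,
$$1-\sum_{E\ni w}\rho_{x,a,E}\ge q .$$

**Assumption 3 (Common effect).** For some $\tau$, $\mathbb E[y(W(1))-y(W(0))\mid X=x]=\tau$ in every occupied category.

Category masses, measurement laws and missingness probabilities are otherwise arbitrary.

**Definition 1 (Criteria).** The symbol $\varepsilon_n^*$ denotes either of two quantities under Assumptions 1–3:

- the minimax root mean squared error for $\tau$;
- the minimax worst-law expected length of intervals with uniform coverage $1-\alpha$.

Every statement about $\varepsilon_n^*$ holds for both.

Without Assumption 3, both criteria for the average effect equal $n^{-e_0(\gamma)+o(1)}$, where
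$$e_0(\gamma)=\min\{1/2,(1-\gamma)_+\}.$$
The upper bound is (5) below. The lower bound is (1) and its interval counterpart at floor $\max(q,1/2)$. Their priors have a constant surrogate, so they embed in any $E$ that contains both outcomes. We use this cited lower bound only to interpret $e_0$.

We now describe a single category. Let $\Omega=\{0,1\}\times\mathcal W$. A *report* is a singleton $\{\omega\}\subset\Omega$ or an incomplete report $\{a\}\times E$. Let $\mathcal S$ be the set of reports and $M=|\mathcal S|$. For a vector $p$ on $\Omega$, write $p(S)=\sum_{\omega\in S}p_\omega$ and $p(g)=\sum_\omega p_\omega g(\omega)$.

If $p$ is the law of $(A,W)$ in the category, the law of the report is $P=\pi(p,\rho)$, where

$$P_S=\rho_S\,p(S),\qquad \sum_{S\ni\omega}\rho_S=1\quad(\omega\in\Omega).\tag{3}$$

The constraint determines the singleton coordinates $\rho_\omega$. Thus $\pi$ is a polynomial map between two spaces of dimension $M$. Call $(p,\rho)$ *admissible* if $p\ge0$, $\rho\ge0$ and $\min_\omega\rho_\omega\ge q$. The effect in the category is $p(f)$, where $f(a,w)=2(2a-1)y(w)$.

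**Definition 2 (Roots and degree).** For $P$ with positive entries, a *root* is a complex solution of $\pi(p,\rho)=P$. Equivalently, $p$ solves the likelihood equations
$$\sum_{S\ni\omega}\frac{P_S}{p(S)}=1\qquad(\omega\in\Omega).$$
The *degree* $D$ is the largest number, over positive $P$, of distinct values of $p(f)$ among the roots.

**Definition 3 (Anchored substructure).** Choose three *anchors* in $\Omega$: two in one arm with different outcomes, and one in the other arm. Choose a nonempty set $\Omega^\circ$ of non-anchor points. Choose some incomplete reports that meet $\Omega^\circ$ and contain no anchor. These reports and the singletons of $\Omega^\circ$ form an *anchored substructure*. Its degree $D_0$ is given by Definition 2, using only these reports and vectors $p$ on $\Omega^\circ$.

Suppose two points of $\mathcal W$ with different outcomes belong to no $E\in\mathcal E$. Place the anchors there and keep everything else. Every root has $p_\omega=P_\omega$ at the anchors, so $D_0=D$.

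**Definition 4 (Sequential dropout).** Let $W=(W_1,\dots,W_T,Y)$, where $W_t$ has $m_t$ values, $m_1\ge1$, and $m_t\ge2$ for $t\ge2$. An incomplete record shows $(W_1,\dots,W_t)$ for some $1\le t\le T$. Put
$$N=2\sum_{t=1}^Tm_1\cdots m_t,\qquad r=N-2T,\qquad k=N+\mathbf 1\{m_1\ge2\}.$$

Thus $N$ counts the incomplete reports, and $r$ counts those that lie off one fixed history in each arm. The case $m_1=1$ allows dropout before any measurement.

## 4 Minimax estimation and honest inference

Both upper bounds work with blocks of records from the same category.

**Algorithm 1 (Block estimator).** The inputs are an accuracy $\delta$ and a block size $L$. Put $\xi=c\delta$ for a small constant $c$.

1. Independently replace each report, with probability $\xi$, by a uniform element of $\mathcal S$.
2. Split the records of each category into blocks of size $L$, and discard the remainder. Let $B$ be the total number of blocks.
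3. *For a general structure,* take a grid in $[-1,1]$ with $O(1/\delta)$ points that comes within $\delta/8$ of every point. Compare each pair $\theta'<\theta''$ at distance at least $\delta$, as follows. Let $\theta$ be the midpoint and $\Delta$ the half-distance, and sum the statistic $U_{\theta,\Delta}$ of Lemma 5 over the blocks. The point $\theta''$ wins if the sum is positive; otherwise $\theta'$ wins. Output a point that wins all its comparisons, or zero if there is none.
4. *For sequential dropout,* output instead the mean of the block estimates of Lemma 6 over the usable blocks, or zero if there are none.

Averaging over the auxiliary randomness gives a nonrandomized estimator with no larger risk.

**Theorem 1 (Degree thresholds).** *Fix a missingness structure and $q\in(0,1)$. Let $D$ be its degree, and let $D_0$ be the degree of any anchored substructure.*

*(i) If $\gamma\le1-1/(D_0+1)$, then $\varepsilon_n^*=n^{-e_0(\gamma)+o(1)}$.*

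*(ii) For every $\gamma>0$, $\varepsilon_n^*\ge c\,n^{-e_0(\gamma)-1/(2D_0)}$.*

*(iii) There is $\gamma_1>1$ such that, whenever $1-1/(4D-1)<\gamma<\gamma_1$, we have $\varepsilon_n^*\le C\,n^{-e_0(\gamma)-b}$ for some $b>0$.*

For dropout, the upper and lower bounds match at every $\gamma$.

**Theorem 2 (Exact rate under sequential dropout).** *Under Definition 4, for fixed $q\in(0,1)$ and $\gamma>0$, we have $\varepsilon_n^*\asymp n^{-e(\gamma)}$, where*
$$e(\gamma)=\begin{cases}1/2,&\gamma\le1/2,\\[3pt] 1-\gamma+\dfrac{2\gamma-1}{r+2},&1/2\le\gamma\le1,\\[7pt] \dfrac{\{k-(k-1)\gamma\}_+}{r+2},&\gamma\ge1.\end{cases}$$

For the corollaries, let $W=(W_1,\dots,W_T,Y)$ range over a product set in which each coordinate has at least two values. A *pattern* is a set of observed coordinates. Let $\mathcal E$ consist of all incomplete records generated by a family of patterns, at least one of which omits $Y$. Call the family *outcome-monotone* if every pattern that omits $Y$ is comparable under inclusion with every other pattern.

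**Corollary 1 (Monotonicity dichotomy).** *If the family is outcome-monotone, then for each $\gamma\in(1/2,1]$ there is $b>0$ with $\varepsilon_n^*\le Cn^{-(1-\gamma)-b}$. Otherwise $\varepsilon_n^*=n^{-(1-\gamma)+o(1)}$ for all $\gamma\in[1/2,2/3]$.*

**Corollary 2 (Intermittent missingness).** *With $T\ge1$ binary surrogates and all patterns allowed, parts (i) and (ii) of Theorem 1 hold with $D_0$ replaced by $2\cdot5^{\,2^T-2}$.*

## 5 Statistical implications

Theorem 1 implies (2). When $D_0=D$, the average category size $n/d$ at which a common effect starts to help is $n^{\Theta(1/D)}$, with universal constants in the exponent.

The table compares some trials with binary surrogates. Under dropout, the first surrogate is always observed. At $d=n$, the unrestricted exponent is zero in every row.

| Structure | Threshold $\gamma^*$ | Error exponent at $d=n$ |
|---|---|---|
| No surrogate | $1/2$ | $1/2$ |
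| Two surrogates, dropout | $1/2$ | $1/10$ |
| Three surrogates, dropout | $1/2$ | $1/24$ |
| Two surrogates, all patterns | in $[50/51,\,1)$ | in $(0,\,1/100]$ |
| Three surrogates, all patterns | in $[31250/31251,\,1)$ | in $(0,\,1/62500]$ |

With unrestricted effects, all fixed structures share the exponent $e_0$. Under a common effect they do not. For two surrogates and $d=\lceil n^{0.9}\rceil$, the error is of order $n^{-0.18}$ under dropout and $n^{-0.1+o(1)}$ under intermittent missingness. The gap applies to every estimator, regardless of computational cost.

The assumption still has some value for every structure. By Theorem 1(iii), it permits polynomial accuracy with polynomially more categories than units.

## 6 Limitations and future work

For nonmonotone structures, we do not determine the exact threshold or the exact exponent above it. The two sides of (2) differ by a factor of up to four when $D_0=D$, and can differ by more otherwise. Anchored substructures ignore reports that contain both rare and common points. Including such reports may strengthen the lower bound.

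The constants are not uniform in $q$, $\gamma$ or the structure. In particular, we do not track the factor $1-q$ in (1). The general estimator uses the known floor and polynomials of high degree, and we make no claim that it is practical. Approximately common effects and a growing number of visits need separate analysis.

# Appendices

## A Identification and estimation bounds

Write $H^2(P,P')=\sum_S(\sqrt{P_S}-\sqrt{P'_S})^2$ and $P(\varphi)=\sum_SP_S\varphi(S)$.

### A.1 Expansion and blocks

**Lemma 1 (Uniform expansion).** *Every probability vector $P'$ on $\mathcal S$ equals $\pi(p',\rho')$ for some $p',\rho'\ge0$. Let $P=\pi(p,\rho)$ be a probability vector with $(p,\rho)$ admissible, and let $|g|\le2$. There is $\varphi:\mathcal S\to[-C,C]$ with $P(\varphi)=p(g)$ such that, for every such $(p',\rho')$,*
$$|p'(g)-P'(\varphi)|\le CH^2(P',P).\tag{4}$$
*In particular, $|p'(g)-p(g)|\le C\|P'-P\|_1$.*

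*Proof.* Let $p'$ maximize $\sum_SP'_S\log p'(S)-p'(\Omega)$ over $p'\ge0$. With $0/0=0$, the optimality conditions give $\sum_{S\ni\omega}P'_S/p'(S)\le1$, with equality if $p'_\omega>0$. Taking $\rho'_S=P'_S/p'(S)$ for incomplete reports proves the first claim.

Assume next that $p>0$; the general case follows by taking limits of the bounded functions $\varphi$. Define
$$(Ih)(\omega)=\sum_{S\ni\omega}\rho_S\,\frac{p(h\mathbf 1_S)}{p(S)}.$$
This is a stochastic matrix. It is self-adjoint in $L^2(p)$, with quadratic form
$$\sum_S\rho_S\,\frac{p(h\mathbf 1_S)^2}{p(S)}\ge q\,p(h^2).$$
Hence $\det I\ge q^{|\Omega|}$, and Cramer's rule bounds the entries of $I^{-1}$.

Put $h=I^{-1}g$ and $\varphi(S)=p(h\mathbf 1_S)/p(S)$. Then
$$\sum_S\rho_Sp'(S)\varphi(S)=p'(g),\qquad\sum_S\rho'_Sp(S)\varphi(S)=p(h).$$
Taking $(p',\rho')=(p,\rho)$ shows that $P(\varphi)=p(g)=p(h)$.

Let $\chi_S=(\rho'_S-\rho_S)(p'(S)-p(S))$. The identities above and (3) give
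$$\sum_S\chi_S\varphi(S)=P'(\varphi)-p'(g),\qquad\sum_S\chi_S=0.$$
The arithmetic–geometric mean inequality gives $\chi_S\le(\sqrt{P'_S}-\sqrt{P_S})^2$. Therefore $\sum_S|\chi_S|\le2H^2(P',P)$, which proves (4). The last claim follows from $H^2\le\|P'-P\|_1$. ∎

Two consequences are needed.

First, factor the empirical law $\hat P_x$ of the $n_x$ records in category $x$, and put $\hat\tau=\sum_x(n_x/n)\hat p_x(f)$. By (4), this estimator differs from an average of bounded independent unbiased terms by at most $Cn^{-1}\sum_xn_xH^2(\hat P_x,P_x)$.

A binomial variable $Z$ with mean $\mu$ satisfies $\mathbb E(\sqrt Z-\sqrt\mu)^4\le4$. To see this, bound the integrand by $(Z-\mu)^4/\mu^2$ if $\mu\ge1$, and by $(Z-\mu)^2$ otherwise. Minkowski's inequality now gives, without Assumption 3 and with $\tau$ the average effect,
$$\{\mathbb E(\hat\tau-\tau)^2\}^{1/2}\le C(n^{-1/2}+d/n).\tag{5}$$

Second, Step 1 of Algorithm 1 changes $P$ into $P^\xi=(1-\xi)P+\xi/M=\pi(p^\xi,\rho^\xi)$. Lemma 1 gives $p^\xi_\omega\le p_\omega+C\xi$, while $P^\xi_\omega\ge(1-\xi)qp_\omega+\xi/M$. For $\xi\le1/2$ there is thus a constant $q'>0$ with
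$$|p^\xi(f)-\tau|\le C\xi,\qquad\min_\omega\rho^\xi_\omega\ge q',\qquad\min_SP^\xi_S\ge\xi/M.\tag{6}$$

**Lemma 2 (Number of blocks).** *If $\gamma<1$ and $L=\lfloor n/(2d)\rfloor$, then $B\ge d$. If $\gamma\ge1$ and $L$ is fixed, then $B\ge c\,n^L/d^{L-1}$ except with probability $C\exp(-c\,n^L/d^{L-1})$.*

*Proof.* The first claim follows from $B\ge n/L-d$.

For the second, use a Poisson$(n/2)$ number of records, which exceeds $n$ with probability at most $e^{-cn}$. Cut each category's intensity into as many pieces of size $\lambda=n/(4d)$ as possible. At most $n/4$ of the intensity is lost, so there are at least $d$ pieces. Each independently contains at least $L$ records with probability at least $c\lambda^L$. Apply Chernoff's bound. ∎

Given the categories of all units, the blocks are independent.

### A.2 Roots of the likelihood equations

For nonempty $\mathcal A\subseteq\mathcal S$, write $P(\mathcal A)=\sum_{S\in\mathcal A}P_S$. Call a real rational function of $P$ *tame* if its denominator is a product of such sums and it is bounded on the open probability simplex. Tame functions form a ring.

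**Lemma 3 (Roots).** *The following statements hold for the full structure and, with $D_0$ in place of $D$, for each anchored substructure.*

*(a) For $P>0$, all roots are real and $\pi$ is nonsingular at each of them. Their number $\beta$ does not depend on $P$. Distinct roots have distinct sign vectors $(\operatorname{sign}p(S))_S$. One root has $p>0$, and every other root has $\rho_\omega<0$ for some $\omega$.*

*(b) Every real polynomial in the $\beta$ roots that is invariant under permuting them is a tame function of $P$.*

*(c) Let $\psi_1,\dots,\psi_\beta$ be the values of $p(f)$ at the roots. There is a monic polynomial $G(P,z)$ of degree $D$ in $z$, with tame coefficients, such that $\prod_i(z-\psi_i)=G(P,z)^{\beta/D}$. In particular, $D$ divides $\beta$.*

*Proof.* By (3), every vector $u$ satisfies
$$\sum_S\rho_Su(S)=u(\Omega).\tag{7}$$
In particular, $p(\Omega)=P(\mathcal S)$.

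**1. Reality and nonsingularity.** Take $u=\operatorname{Im}p$ in (7). The imaginary part gives $\sum_SP_Su(S)^2/|p(S)|^2=0$. Since the singletons are reports, $u=0$.

If $(\dot p,\dot\rho)$ is in the kernel of the derivative of $\pi$, then $\dot\rho_S=-P_S\dot p(S)/p(S)^2$. The constraint in (3) gives $\sum_S\dot\rho_S\dot p(S)=0$, so $\dot p=0$ and $\dot\rho=0$.

The roots are the critical points of $\sum_SP_S\log|p(S)|-p(\Omega)$. This function is strictly concave on each sign chamber and attains its maximum over $p>0$. Finally, $\rho_\omega=P_\omega/p_\omega$ has the sign of $p_\omega$.

**2. Properness.** Let $\mathcal U$ be the set of complex $P$ with every $P(\mathcal A)\ne0$. Suppose $\pi(p^j,\rho^j)\to P\in\mathcal U$. We show that $(p^j,\rho^j)$ has a convergent subsequence.

If $|p^j|\to\infty$, pass to a subsequence with $p^j/|p^j|\to u$. Then $u(\Omega)=0$, and $\mathcal A=\{S:u(S)\ne0\}$ is nonempty. Let $u^j$ be the orthogonal projection of $p^j$ onto
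$$\{v:\ v(\Omega)=0,\ \ v(S)=0\text{ for }S\notin\mathcal A\}.$$
Then $u^j(S)/p^j(S)\to1$ for $S\in\mathcal A$. Applying (7) to $u^j$ gives $P(\mathcal A)=0$, a contradiction.

We may therefore assume $p^j\to p$. Suppose $\mathcal A=\{S:p(S)=0\}$ is nonempty. Let $u^j$ be $p^j$ minus its projection onto $\{v:v(S)=0\text{ for }S\in\mathcal A\}$. Then $u^j\to0$, and $u^j(S)=p^j(S)$ on $\mathcal A$. Again (7) gives $P(\mathcal A)=0$. Hence no $p(S)$ vanishes, and $\rho^j$ converges.

By properness and the inverse function theorem, the number of roots is constant on a complex neighborhood of the positive orthant. This completes (a). It also identifies $\beta$ with the degree of the field extension $\mathbb R(p,\rho)/\mathbb R(P)$.

**3. Boundedness.** For each sign vector that occurs over the open simplex, fix one root $(p^\circ,\rho^\circ)$. Any root over that simplex with the same signs satisfies
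$$\sum_S\rho^\circ_Sp(S)=1=\sum_S\rho_Sp^\circ(S),$$
and all terms are positive. Thus $|p(S)|\le1/|\rho_S^\circ|$ and $|\rho_S|\le1/|p^\circ(S)|$. There are finitely many sign vectors, so the roots are uniformly bounded.

**4. Tameness.** By Galois theory, a symmetric polynomial in the roots is a rational function of $P$. By Step 2 it is locally bounded on $\mathcal U$, so its reduced denominator has no zero there. That denominator is therefore a product of the forms $P(\mathcal A)$. Step 3 completes (b).

Let $G$ be the minimal polynomial of $p(f)$ over $\mathbb R(P)$. The characteristic polynomial $\prod_i(z-\psi_i)$ is a power of $G$. The coefficients of $G$ are rational in $P$ and are elementary symmetric functions of some of the $\psi_i$, so the same argument makes them tame. For generic $P$ the zeros of $G$ are distinct, and hence its degree is $D$. ∎

### A.3 A bounded statistic with the correct sign

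**Lemma 4 (Estimating tame functions).** *Fix finitely many tame functions $g$. There are constants $L_0,J,c,C$ with the following property. For $L\ge L_0$, there are statistics $U_g$ of $L$ independent reports such that $|U_g|\le C$ and, for $P$ in the open simplex,*
$$\mathbb E_PU_g=g(P)\,\kappa_L(P),\qquad\kappa_L(P)\ge c\min\{1,L\min_SP_S\}^J.$$
*The factor $\kappa_L$ does not depend on $g$.*

*Proof.* Using $P(\mathcal S)=1$, write all the functions $g$ over a common denominator $\prod_{\mathcal A}P(\mathcal A)^{J_1}$, with homogeneous numerators of the same degree as the denominator.

Fix an ordering $S_1,\dots,S_M$ of the reports, and put $u_j=P_{S_{j+1}}/P_{S_j}$. Each $P(\mathcal A)$ equals its first term times a polynomial $V_{\mathcal A}(u)\ge1$. Thus $g\prod_{\mathcal A}V_{\mathcal A}^{J_1}$ is a Laurent polynomial in $u$. It is bounded on $(0,1]^{M-1}$, so it has no negative powers. Let $J_2\ge1$ bound its degree in each variable, over all $g$ and all orderings.

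Put $v_j=u_j/(1+u_j)$ and
$$w(P)=\prod_{\mathcal A}V_{\mathcal A}^{J_1}\prod_j(1+u_j)^{-J_2}>0.$$
Then $gw$ is a fixed linear combination of products $\prod_jv_j^{i_j}(1-v_j)^{J_2-i_j}$. Also $w\ge2^{-J_2M}$ when the ordering sorts $P$ decreasingly.

Give each $j$ a separate group of $\lfloor L/M\rfloor$ reports, and retain those equal to $S_j$ or $S_{j+1}$. Given their number, the retained reports are independent Bernoulli$(v_j)$ variables. If every group retains at least $J_2$ reports, estimate each product by the indicator of the corresponding pattern among the first $J_2$. Otherwise output zero.

The resulting statistic is bounded. Its mean is $gw$ times the probability that every group retains enough reports. For $L\ge MJ_2$, splitting each group into $J_2$ parts bounds that probability below by $c\min\{1,L\min_SP_S\}^{J_2M}$. Sum the statistics over all orderings. ∎

**Lemma 5 (Separating statistic).** *For $|\theta|\le1$, $0<\Delta\le1$ and $L\ge L_0$, there is a block statistic $U_{\theta,\Delta}$ with $|U_{\theta,\Delta}|\le C$ and the following property. Under a law $P^\xi$ as in (6), for either choice of sign,*
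$$\Delta/2\le\pm\{p^\xi(f)-\theta\}\le2\Delta\quad\Longrightarrow\quad\pm\,\mathbb EU_{\theta,\Delta}\ge c\,\Delta^{2D-1}\min\{1,L\xi\}^J.$$

*Proof.* Choose an integer $h$ with $|\Omega|(1-q')^{2h}\le1/(10\beta)$. At the $i$th root, put
$$\Gamma_i=\frac1{10\beta}+\sum_\omega(1-\rho^{(i)}_\omega)^{2h}.$$
Label the positive root $1$. By (6) and Lemma 3(a), $\Gamma_1\le1/(5\beta)$, and $\Gamma_i\ge1$ for $i\ne1$. Define
$$F(P)=\big|G(P,\theta+\sqrt{-1}\,\Delta)\big|^2\sum_{i=1}^\beta\frac{\psi_i-\theta}{(\psi_i-\theta)^2+\Delta^2}\prod_{l\ne i}\Gamma_l .$$

The quotient $G(P,z)/(z-\psi_i)$ is a polynomial in $z$, $\psi_i$ and the coefficients of $G$. By Lemma 3, $F$ is therefore a polynomial in $(\theta,\Delta)$ with finitely many tame coefficients. Lemma 4 supplies a bounded statistic with mean $F\kappa_L$.

Each fraction in $F$ has absolute value at most $1/(2\Delta)$. Under the stated condition, the first has the required sign and absolute value at least $2/(5\Delta)$. The zeros of $G$ are real, so $|G|^2\ge\Delta^{2D}$. Factoring out $\prod_{l\ne1}\Gamma_l\ge1$ gives
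$$\pm F(P^\xi)\ge\Delta^{2D}\Big(\frac2{5\Delta}-\frac{\beta\,\Gamma_1}{2\Delta}\Big)\ge\frac3{10}\Delta^{2D-1}.\qquad∎$$

### A.4 Sequential dropout

The incomplete reports form a tree with root $\Omega$ and the points of $\Omega$ as leaves. A *donor* for a node $E$ is a report that is a proper subset of $E$.

Split a block into $k$ groups of size $\ell=\lfloor L/k\rfloor$. Assign one group to each incomplete report and, if $m_1\ge2$, one to the root. If $m_1=1$, the root splits into the two arms with known probabilities $1/2$.

Call the block *usable* if every group contains a donor for its node. In a usable block, estimate the transition probabilities at each node from its donors. Multiply them along paths, and let $Z\in[-2,2]$ be the resulting mean of $f$.

**Lemma 6 (Dropout blocks).** *Under $P^\xi$, for $L\ge k$,*
$$\Pr(\text{usable})\ge c\min\{1,L\xi\}^r,\qquad\mathbb E[Z\mid\text{usable}]=p^\xi(f),\qquad\operatorname{Var}(Z\mid\text{usable})\le C/L.$$

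*Proof.* A report is a donor for $E$ and lies in its child $E'$ with probability
$$p^\xi(E')\Big(1-\sum_{S\supseteq E}\rho^\xi_S\Big).$$
Given a positive donor count, the estimated transition is therefore unbiased. The groups are independent and $Z$ is multilinear in their estimates. This proves the formula for the mean.

By (6), the donor probability $t_E$ is at least $\max\{q'p^\xi(E),\xi/M\}$. It is bounded below by a constant at the root and at the $T$ nodes on the most probable history of each arm. Each of the other $r$ groups has a donor with probability at least $c\min\{1,L\xi\}$. This proves the first claim.

Telescoping down the tree gives
$$|Z-p^\xi(f)|\le2\sum_Ep^\xi(E)\,\|\hat p(\cdot\mid E)-p^\xi(\cdot\mid E)\|_1 .$$
For the donor count $n_E$,
$$\mathbb E\,\frac{\mathbf 1\{n_E\ge1\}}{n_E}\le\frac{2\Pr\{\operatorname{Bin}(\ell+1,t_E)\ge2\}}{(\ell+1)t_E}\le\frac{2\Pr(n_E\ge1)}{\ell\,t_E}.$$
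The conditional variance is thus at most $C\sum_Ep^\xi(E)^2/(\ell t_E)\le C/L$. ∎

## B Normalized priors and the dimension lower bound

### B.1 Polynomials that vanish on the model

The *graph* of an anchored substructure is the set of pairs $(P,z)=(\pi(p,\rho),p(f))$. If a polynomial in $(P,z)$ vanishes for $(p,\rho)$ in an open box, it vanishes on the whole graph. So does each of its homogeneous components, because scaling $p$ scales $(P,z)$.

**Lemma 7 (Degree bounds).**

*(a) A nonzero polynomial that vanishes on the graph has degree at least $D_0$ in $z$.*

*(b) Under sequential dropout, place all anchors on one history $(w_1,\dots,w_T)$. Keep all other points and the $r$ incomplete reports that avoid the anchors. A nonzero polynomial that vanishes on this graph has total degree at least $r+1$.*

*(c) Under sequential dropout, fix $\theta_0$ and consider the subspace of vectors $P$ with equal arm totals. Suppose a nonzero polynomial on this subspace vanishes at $\pi(p,\rho)$ whenever $p$ has equal arm totals and $p(f-\theta_0)=0$. Then it has degree at least $k$.*

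*Proof.* (a) By Lemma 3(a), there is an open set of $P$ whose roots give $D_0$ distinct values of $z$. A polynomial of smaller degree in $z$ vanishes identically at each such $P$, and hence is zero.

(b) Use conditional retention probabilities $\sigma_E$ in place of $\rho$:
$$P_E=p(E)(1-\sigma_E)\prod_{E'\supsetneq E}\sigma_{E'},\qquad P_\omega=p_\omega\prod_{E\ni\omega}\sigma_E .$$
Substitute these expressions into the polynomial to obtain $\Phi(p,\sigma,z)$. It is nonzero because the image of the parametrization contains an open set. It vanishes on $z=p(f)$.

Suppose $p(E)=0$. Multiplying $p$ by $t\ne0$ on $E$ and dividing $\sigma_E$ by $t$ leaves $P$ unchanged. It changes $p(f)$ by $(t-1)p(f\mathbf 1_E)$. Since $f$ is not constant on $E$, at a generic point of the hyperplane $p(E)=0$ we can choose $t\ne0$ to make $p(f)=z$. Hence $\Phi$ vanishes on that hyperplane.

It follows that $\Phi$ is divisible by the $r+1$ distinct linear forms $p(E)$ and $z-p(f)$. Because $P$ is linear in $p$, the original polynomial has degree at least $r+1$.

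(c) Apply the same rescaling, which preserves arm totals, with $f-\theta_0$ in place of $f$ and $z=0$.

Consider a difference of two unit vectors that have the same arm and history but different outcomes. It has $p(E)=0$ for every $E$, and $p(f-\theta_0)\ne0$. Such vectors exist both inside and outside each $E$. Thus the required $t\ne0$ exists generically, and $p(f-\theta_0)$ is not proportional to any $p(E)$.

On vectors with equal arm totals, two forms $p(E)$ are proportional only if both sets are entire arms. This happens exactly when $m_1=1$. There are therefore $k$ distinct linear factors. ∎

### B.2 Priors with separated common effects

A *category prior* is a law for an admissible pair $(p,\rho)$ in which $p$ has equal positive arm totals. The vector $p$ need not be normalized, and its effect is $p(f)/p(\Omega)$. The prior's *count law* is the mixture of independent Poisson counts with mean vector $v=\pi(p,\rho)$.

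We use the following fact twice. Suppose finitely many polynomials, including the constant $1$, are linearly independent on a box. Their Gram matrix is then invertible. Any sufficiently small change in their means that preserves total mass is produced by a density within a proportionally small uniform distance of $1$.

**Lemma 8 (Rare reports).** *Fix an anchored substructure of degree $D_0$. Suppose no nonzero polynomial of degree below $k_0\ge1$ vanishes on its graph. For every $K\ge k_0$ there are $s,\zeta_0,C>0$ with the following property. For $\Lambda\ge1$ and $0<\zeta\le\zeta_0$, there are two category priors with arm totals $\Lambda$, constant effects $\theta_0$ and $\theta_0+s\zeta/(2\Lambda)$, and count laws satisfying*
$$H^2(Q_0,Q_1)\le C\{\zeta^{k_0}(\zeta/\Lambda)^{D_0}+\zeta^{K+1}\}.$$

*Proof.* **1. Moment matching.** Take a compact box of substructure parameters with nonempty interior, $p>0$, and $0<\rho_S<(1-q)/M$ for its incomplete reports.

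Let $\mathcal I$ consist of the monomials in $(P,z)$ of degree at most $K$ that have total degree below $k_0$ or $z$-degree below $D_0$. At $z=p(f)$, these monomials are linearly independent on the box. Indeed, each homogeneous component of a vanishing combination is zero, either by hypothesis or by Lemma 7(a).

Under prior 1, draw $(p,\rho)$ uniformly and put $z=p(f)-s$. Under prior 0, put $z=p(f)$. For small $s>0$, the Gram matrix argument gives a density for prior 0 that matches all moments in $\mathcal I$.

**2. Embedding.** Give the substructure the masses $\zeta p$ and its reporting probabilities $\rho$. All other incomplete reports have probability zero, so the anchors are always observed. All other non-anchor points have mass zero.

Let $\theta_0$ be the effect when the anchors alone have masses $(\Lambda/2,\Lambda/2,\Lambda)$. Under prior $i$, determine the three anchor masses by requiring arm totals $\Lambda$ and effect $\theta_0+is\zeta/(2\Lambda)$. The substructure's arm totals are linear in $P$. Under both priors, the anchor masses therefore have the same form
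$$(\Lambda/2,\Lambda/2,\Lambda)+\zeta\,\mathsf L(P,z)\tag{8}$$
for one fixed linear map $\mathsf L$. They are comparable to $\Lambda$ when $\zeta_0$ is small.

**3. Distance.** Omit coordinates whose intensity is identically zero. Let $\bar v_S$ be the geometric mean of $v_S$ under prior 0, and let $\nu$ be the Poisson law with mean $\bar v$. Each $v_S$ varies by $O(\zeta)$. Jensen's inequality gives, pointwise,
$$Q_0\ge\nu\exp\Big\{-\sum_S(\mathbb E_0v_S-\bar v_S)\Big\}\ge e^{-C\zeta}\nu .$$

Put $\tilde v_S=(v_S-\bar v_S)/\sqrt{\bar v_S}$. The identity
$$\sum\frac{\operatorname{Poi}_v\operatorname{Poi}_{v'}}{\nu}=\exp\langle\tilde v,\tilde v'\rangle$$
yields
$$H^2(Q_0,Q_1)\le C\sum\frac{(Q_1-Q_0)^2}{\nu}=C\sum_{\mathbf j}\frac{(\mathbb E_1\tilde v^{\mathbf j}-\mathbb E_0\tilde v^{\mathbf j})^2}{\mathbf j!},$$
where $\mathbf j$ ranges over multi-indices.

A substructure coordinate of $\tilde v$ is affine in $P$ and has size $O(\sqrt\zeta)$. An anchor coordinate is affine in $(P,z)$ and has size $O(\zeta/\sqrt\Lambda)$.

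Let $j$ be the degree of $\mathbf j$ in the anchor coordinates. The term vanishes if $|\mathbf j|\le K$ and either $|\mathbf j|<k_0$ or $j<D_0$. Every other term is at most $(C\zeta)^{|\mathbf j|}(\zeta/\Lambda)^j/\mathbf j!$. Summing proves the bound. ∎

**Lemma 9 (Sparse categories under dropout).** *For every $K\ge k$ there are $s,\eta_0,C>0$ with the following property. For $0<\Lambda\le1$ and $0<\eta\le\eta_0$, there are two category priors with arm totals in $[\Lambda,2\Lambda]$, constant effects differing by $s\eta/2$, and*
$$H^2(Q_0,Q_1)\le C(\eta^{r+2}\Lambda^k+\Lambda^{K+1}).$$

*Proof.* We construct priors with arm totals in $[1,2]$, and then multiply all intensities by $\Lambda$. Each prior has two components.

The first component has weight $1-\eta^r/2$. It is the prior of Lemma 8 for the substructure in Lemma 7(b), with arm totals $1$, $\zeta=\eta$ and $k_0=r+1$. By (8), its intensity vector is affine in $(\eta P,\eta z)$. Moments of $(P,z)$ agree through degree $r$. Hence moments of $v$ through degree $K$ differ by $O(\eta^{r+1})$.

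The second component has weight $\eta^r/2$. Under prior 0, it is uniform on a fixed box with nonempty interior in the set of admissible full parameters having equal arm totals and effect $\theta_0$. Choose the box so that all report intensities are bounded below. Under prior 1, move mass between the two outcomes of one treated history to raise the effect by $s\eta/2$. After weighting, this component also contributes moment differences $O(\eta^{r+1})$.

By Lemma 7(c), no nonzero polynomial of degree below $k$ on the equal-arm subspace vanishes on this box. We can therefore change the second component's density under prior 0 by $O(\eta)$ so that all moments of degree below $k$ agree exactly. Moments through degree $K$ still differ by $O(\eta^{r+1})$.

After scaling, $Q_i(\mathbf j)=\mathbb E_i[e^{-\Lambda\|v\|_1}(\Lambda v)^{\mathbf j}/\mathbf j!]$. Counts with $|\mathbf j|>K$ have probability $O(\Lambda^{K+1})$. For the other counts, Taylor expansion through degree $K$ gives
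$$Q_1(\mathbf j)-Q_0(\mathbf j)=O(\eta^{r+1}\Lambda^{\max(k,|\mathbf j|)})+O(\Lambda^{K+1}).$$
The second component also gives $Q_0(\mathbf j)\ge c\,\eta^r\Lambda^{|\mathbf j|}$.

If $a\ge0$, $b>0$ and $a-b=u+u'$, then
$$(\sqrt a-\sqrt b)^2\le\min\{(a-b)^2/b,\ |a-b|\}\le4u^2/b+2|u'|.$$
Apply this inequality and sum over $\mathbf j$. ∎

## C Testing reductions and proofs of the main results

**Lemma 10 (From priors to both criteria).** *Suppose two category priors have arm totals at least $n/d$ and constant effects differing by $\Delta$. If $dH^2(Q_0,Q_1)\le(1-2\alpha)^2/16$, then $\varepsilon_n^*\ge c\Delta$.*

*Proof.* Draw $d$ independent categories and divide by their total intensity. Choose $W(0)$ and $W(1)$ independently given $X$, with the specified arm laws. Every resulting law satisfies Assumptions 1–3, with exactly the effect of its prior.

The total intensity is at least $2n$. As in CausalSmith [2026], order the Poisson records at random and keep the first $n$. This yields the fixed-size experiment except with probability $e^{-cn}$. The two sample mixtures therefore have total variation distance at most
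$$\{dH^2(Q_0,Q_1)\}^{1/2}+2e^{-cn}\le(1-2\alpha)/2 .$$

Every estimator consequently errs by at least $\Delta/2$ with probability at least $1/4$ under one of the mixtures. Under the first mixture, every honest interval contains both effects with probability at least $(1-2\alpha)/2$. ∎

The same two-point argument gives $\varepsilon_n^*\ge cn^{-1/2}$. Use one category, complete records, and treated outcome means $1/2$ and $1/2+cn^{-1/2}$.

In the other direction, a uniform root mean squared error bound $\delta$ gives an honest interval of length $2\delta/\sqrt\alpha$ by Markov's inequality. It suffices to prove the upper bounds for estimation.

**Proof of Theorem 1.**

*Lower bounds.* For $\gamma\le1$, apply Lemma 8 with $\Lambda=n/d$ and $\zeta=c\,n^{-b}$, where $b>0$. Choose $K\ge k_0$ with $b(K+1)>\gamma$. For small $c$, Lemma 10 applies whenever
$$(k_0+D_0)\,b\ge\gamma-D_0(1-\gamma).\tag{9}$$
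It gives $\varepsilon_n^*\ge c'n^{-(1-\gamma)-b}$.

Lemma 7(a) permits $k_0=D_0$. If $\gamma\le D_0/(D_0+1)$, every $b>0$ satisfies (9). Together with (5) and the parametric lower bound, this proves (i).

The choice $b=1/(2D_0)$ satisfies (9) for all $\gamma\le1$. This proves (ii) for $1/2\le\gamma\le1$. The parametric bound covers smaller $\gamma$, and monotonicity in $d$ covers larger $\gamma$.

*Upper bound.* Run Step 3 of Algorithm 1 with $\delta=n^{-e_0(\gamma)-b}$. Choose $\xi=c\delta$ so that the error in (6) is at most $\delta/8$.

The grid point nearest $\tau$ is then within $\delta/4$ of $p_x^\xi(f)$ for every category $x$. Each of its comparisons has $\Delta\ge\delta/2$. Lemma 5 therefore applies to every block, with the sign that favors this point. By Hoeffding's inequality, given the categories, this point loses some comparison with probability at most
$$C\delta^{-1}\exp\big(-cB\,\delta^{4D-2}\min\{1,L\delta\}^{2J}\big).\tag{10}$$
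If it loses none, the output is within $2\delta$ of $\tau$.

For $\gamma<1$, take $L=\lfloor n/(2d)\rfloor$. By Lemma 2, the quantity in the exponent of (10) is at least a constant times $n$ raised to the power
$$\gamma-(4D-2)(1-\gamma+b)-2Jb .$$
This power is positive for small $b$ when $\gamma>1-1/(4D-1)$.

For $\gamma\ge1$, take a fixed $L\ge\max(2,L_0)$ and put $\gamma_1=L/(L-1)$. If $\gamma<\gamma_1$, Lemma 2 makes $B$ polynomially large, and again a small $b$ suffices.

In both cases the failure probability decays faster than any power of $n$. This proves (iii). ∎

**Proof of Theorem 2.**

*Upper bound.* We may assume $e(\gamma)>0$. Take $\xi\asymp n^{-e(\gamma)}$. Use $L=\lfloor n/(2d)\rfloor$ if $\gamma<1$, and $L=k$ otherwise.

In each of the three ranges, Lemma 2 and the definition of $e$ give
$$LB\min\{1,L\xi\}^r\ge c\,\xi^{-2}$$
outside an event whose probability decays faster than any power of $n$. Moreover, $\xi^{-2}/L$ grows polynomially. By Lemma 6 and Chernoff's bound, at least $c\,\xi^{-2}/L$ blocks are usable, outside another such event.

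Given the categories and which blocks are usable, the block estimates are independent. Each has bias $O(\xi)$ by (6), and variance $O(1/L)$. Their mean therefore has squared risk $O(\xi^2)$.

*Lower bound.* For $\gamma\le1/2$, use the parametric bound.

For $1/2<\gamma\le1$, use the substructure of Lemma 7(b), with $k_0=r+1$ and $D_0\ge1$. Condition (9) holds with $b=(2\gamma-1)/(r+2)$.

For $\gamma>1$, apply Lemma 9 with $\Lambda=n/d$ and $K$ so large that $d\Lambda^{K+1}\to0$. Take
$$\eta=c\min\{1,(d\Lambda^k)^{-1/(r+2)}\}.$$
Since $d\Lambda^k\asymp n^{k-(k-1)\gamma}$, Lemma 10 gives the claimed bound. ∎

**Proof of Corollary 1.**

In an outcome-monotone family, the patterns that omit $Y$ form a chain. Every pattern that contains $Y$ contains the largest member of this chain. Group the surrogates according to the chain, and discard the others. The result is a sequential dropout model with floor at least $q$, so Theorem 2 applies.

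For the converse, consider three points with incomplete reports $\{1,2\}$ and $\{2,3\}$, on which $f$ is not constant. Choose a positive probability vector $t$ with $t(f)\ne f_1-f_2+f_3$. For small $\epsilon>0$, put
$$p=(1,\,-1+\epsilon,\,1),\qquad\rho_{\{1,2\}}=1-t_1,\qquad\rho_{\{2,3\}}=1-t_3.\tag{11}$$
Then $\rho_2=-t_2$, and $P=\pi(p,\rho)$ is positive.

As $\epsilon\to0$, the singleton entries of $P$ tend to $t$ and its other entries tend to zero. The positive root dominates the singleton entries and has total $P(\mathcal S)$, so it tends to $t$. For small $\epsilon$, its value of $p(f)$ differs from that of (11). This three-point structure thus has degree at least two.

Now take two incomparable patterns, the first of which omits $Y$. Let $E$ and $E'$ be the reports that they generate from a point $\omega_2$ in the treated arm.

- Obtain $\omega_1\in E\setminus E'$ by flipping $Y$. If the second pattern also omits $Y$, change in addition a coordinate observed only in the second pattern.
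- Obtain $\omega_3\in E'\setminus E$ by changing a coordinate observed only in the first pattern.

Making both changes gives an anchor outside $E\cup E'$. Put the other two anchors in the control arm. The resulting substructure has $D_0\ge2$, and Theorem 1(i) applies. ∎

**Proof of Corollary 2.**

First consider a $2\times2$ table whose rows and columns are the incomplete reports. Write $u_i$ and $v_j$ for their $\rho$-coordinates, so that $\rho_{ij}=1-u_i-v_j$. At a root, $\rho_S$ and $p(S)$ have the same sign.

Suppose row 1 has negative sum. Then $u_1<0$, and $p_{1j}<0$ for some $j$. This forces in turn $v_j>1$, $p_{2j}>0$ and $u_2<0$. Both row sums would be negative, contradicting $p(\Omega)>0$. By symmetry, all margins are positive.

No row or column can now have two negative entries. The identity $\rho_{11}+\rho_{22}=\rho_{12}+\rho_{21}$ excludes two negative entries on a diagonal. By Lemma 3(a), there are at most five roots.

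Extend (11) by giving the fourth point and the two remaining reporting probabilities the value $\epsilon$. This realizes each sign vector with exactly one negative entry. Sign vectors persist as the positive vector $P$ varies, so $\beta=5$. The same construction shows that the degree exceeds one. By Lemma 3(c), the degree is five.

For a disjoint union of structures, the roots combine freely and their values add. Scaling the components by generic positive factors makes the sums distinct. The degree of the union is therefore at least the product of the degrees.

Finally, fixing $(A,W_1,\dots,W_{T-1})$ divides $\Omega$ into $2^T$ tables in $(W_T,Y)$. Put two anchors in one control table. Put the third in one treated table, and use that table's other three points as in (11). Keep the remaining $2^T-2$ tables whole. This substructure has degree at least $2\cdot5^{\,2^T-2}$. ∎
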